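# Kernel Error Regression with the Bandwidth as a Parameter

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In regression with a kernel error model, the coefficients maximize a leave-one-out kernel likelihood of the residuals, and the bandwidth is supplied from outside. We ask what happens if the bandwidth is estimated as one more parameter of that likelihood. We take a Student kernel with $\nu$ degrees of freedom, errors independent of the covariates, and an identifiable mean function with two bounded derivatives on a compact parameter set. For $\nu>2$, the global maximizer is asymptotically efficient and the likelihood ratio has the Wilks property, for every error density with finite Fisher information. No trimming, pilot estimate, sample splitting, range of bandwidths or moment condition on the errors is needed. For each $\nu\le2$, the Wilks property fails at some such density. It also fails at some such density, for any $\nu$, if a given nonrandom bandwidth with $h_n\to0$ and $nh_n\to\infty$ is used.

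*Key words:* adaptive estimation, bandwidth, Fisher information, likelihood cross-validation, Student kernel, Wilks property.

## 1 Introduction

Consider the regression model
$$Y_i=g(\theta^*,X_i)+\epsilon_i,\qquad (i=1,\dots,n),\tag{1}$$
where $\theta^*\in\Theta\subset\mathbb R^k$, the pairs $(X_i,\epsilon_i)$ are i.i.d., and $\epsilon_i$ is independent of $X_i$ with unknown density $f$. Yuan & De Gooijer (2006) estimate $\theta^*$ by maximizing a likelihood in which $f$ is replaced by a leave-one-out kernel estimate formed from the residuals. They obtain efficiency and a Wilks theorem under conditions that include compact support of $f$. Their bandwidth $h$ comes from a rule of thumb, and they leave a better choice open.

Viewed as a function of $h$, their likelihood is the likelihood cross-validation criterion. So it can be maximized over $\theta$ and $h$ together. Does this estimator work, and for which $f$? There are reasons for doubt. Likelihood cross-validation aims at the density, whereas efficiency depends on its logarithmic derivative. It is also sensitive to the tails, where the usual theory of adaptive estimation resorts to trimming.

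We show that with a Student kernel of finite variance the estimator is efficient, and the likelihood ratio is asymptotically $\chi^2$, whenever $f$ has finite Fisher information. The mean function has to satisfy (A2) and (A3) below. Among Student kernels, finite variance is also necessary for the $\chi^2$ limit to hold at all such $f$.

A heuristic suggests why. For light tails, the estimated score has variance of order $1/(nh^3)$. The likelihood balances a variance of order $1/(nh)$ against a Kullback–Leibler bias. Finite Fisher information and finite kernel variance make this bias $o(h^2)$, so the balance gives $nh^3\to\infty$, which is just what the score needs. Theorem 1 is a rigorous version that holds for arbitrary tails. It bounds the error of the estimated score by the derivative of the likelihood in $h$, and that derivative vanishes at the maximum.

Section 2 defines the estimator and reviews related work. Section 3 proves the basic inequality and consistency. Section 4 treats asymptotic normality and the Wilks property. Section 5 contains the negative results, and Section 6 a short discussion. The lemmas are in the Appendix.

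## 2 Kernel regression with estimated bandwidth

### 2.1 The method

For $\nu>0$ let
$$K(u)=(1+u^2)^{-(\nu+1)/2},\qquad K_h(x)=\frac{K(x/h)}{h\int K},\qquad L(u)=-(uK(u))'=K(u)\frac{\nu u^2-1}{1+u^2}.$$
For $z\in\mathbb R^n$ put
$$\Lambda(z,h)=\sum_{i=1}^n\log\Big\{\frac1{n-1}\sum_{j\ne i}K_h(z_i-z_j)\Big\}.$$
Let $Z(\theta)$ be the vector of residuals $Z_i(\theta)=Y_i-g(\theta,X_i)$. The maximum likelihood estimate (MLE) $(\hat\theta_n,\hat h_n)$ is any maximizer of $\Lambda(Z(\theta),h)$ over $\Theta\times(0,\infty)$. The profile log-likelihood is
$$\ell_n(\theta)=\sup_{h>0}\Lambda(Z(\theta),h).$$
The residuals are not transformed, and an intercept is regarded as part of $f$.

Two derivatives are used throughout:
$$T=h\,\partial\Lambda/\partial h,\qquad \psi_j=\partial\Lambda/\partial z_j .$$
The quantity $\psi_j$ is the estimate of $(f'/f)(z_j)$ implicit in the method. Also $T=\sum_ir_i$, where $r_i\in[-1,\nu]$ is the mean of $(L/K)((z_i-z_j)/h)$ over $j\neq i$, with weights proportional to $K_h(z_i-z_j)$.

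### 2.2 Some related methods

Efficient estimators under finite Fisher information go back to Stone (1975) and Bickel (1982); see also Schick (1993). They improve a preliminary estimator with a regularized score estimate, and they depend on tuning sequences. Data-driven smoothing for other adaptive estimators was studied by Faraway (1992), Jin (1992) and Park (1993). Laha (2021) gives tuning-free location estimators for symmetric log-concave errors.

Kernel likelihoods for regression were developed further by Yao & Zhao (2013), Chen *et al.* (2017) and Liu & Mu (2026). Their efficiency theorems use nonrandom bandwidths and additional smoothness. For instance, Liu & Mu assume at least four bounded derivatives and a density bounded below on its support. Xu *et al.* (2026) treat a single-index version with Gaussian mixture errors, a floor on the density estimate and a finite grid of bandwidths.

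Optimizing one criterion over both a parameter and a bandwidth is an idea of Härdle *et al.* (1993) and Delecroix *et al.* (2006), for single-index models. Zhang *et al.* (2014) treat the bandwidth of a kernel error density as a parameter in a Bayesian sampler. Schuster & Gregory (1981) and Hall (1987) showed that likelihood cross-validation depends strongly on the tails of the kernel. We know of no earlier efficiency or Wilks theorem for the joint maximizer defined above.

## 3 Consistency

Write $s=f'/f$, let $g^{[1]}$ be the gradient of $g$ in $\theta$, and put $d_\theta(x)=g(\theta,x)-g(\theta^*,x)$. We use the following conditions.

(A1) $f$ is absolutely continuous and $I=I(f)=\int s^2f<\infty$.

(A2) $\Theta$ is compact and $\theta^*$ is interior to it. On a convex open set containing $\Theta$, $g(\cdot,x)$ has continuous first and second derivatives, bounded uniformly in $(\theta,x)$.

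(A3) $\Omega_g=\mathrm{Var}\,g^{[1]}(\theta^*,X)$ is nonsingular, and $d_\theta(X)$ is not a.s. constant when $\theta\ne\theta^*$.

**Remark 1:** Condition (A1) allows $f$ to be asymmetric, to have zeros, and to have no finite moments, not even a logarithmic one.

The residual $Z_1(\theta)$ has density $f_\theta(z)=Ef(z+d_\theta(X))$ and score $s_\theta(z)=E[s(\epsilon_1)\mid Z_1(\theta)=z]$. Hence $I(f_\theta)\le I$ and $f_\theta\le\sqrt I$. For $\sigma\in C_c^\infty(\mathbb R)$ define
$$\delta_\theta=\|s_\theta-\sigma\|_{L^2(f_\theta)},\qquad\text{so that}\qquad\delta_\theta\le\|s(\epsilon_1)-\sigma(Z_1(\theta))\|_2 .\tag{2}$$
The constants $c,C$, and those in $\lesssim$ and $\asymp$, do not depend on $n,h,\theta,\sigma$ or on the number $\gamma$ below, unless indicated. We abbreviate "with probability tending to one" by w.p.a.1, and write $p_h=p*K_h$ for a density $p$.

### 3.1 Consistency of the estimated score

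**Theorem 1.** *Assume (A1), (A2) and $\nu>2$. Given $\sigma\in C_c^\infty$ and $\gamma>0$, there is $h_1>0$ such that w.p.a.1, for all $\theta$ with $\delta_\theta\le\gamma$ and all $h\in[n^{-2},h_1]$,*
$$\sum_{j=1}^n\{\psi_j-\sigma(Z_j(\theta))\}^2\le C_1h^{-2}T+C_2n\gamma^2 .\tag{3}$$
*Here $\psi_j$ and $T$ are evaluated at $(Z(\theta),h)$.*

**Proof:** Fix $(\theta,h)$, and let $V$ be as in Lemma 4. Choose $h_1$ so that the $o(1)$ terms in Lemmas 2 and 4 are at most $\min(1,\gamma^2)$. By Lemmas 2(i), 4 and 5, outside an event of probability $O(n^{-A})$ for every $A$,
$$h^2\sum_j\{\psi_j-\sigma(Z_j(\theta))\}^2\lesssim V+\gamma^2nh^2,\qquad T\ge cV-C\gamma^2nh^2 .$$
Eliminating $V$ gives (3) at this point. For $h\ge n^{-2}$, both sides of (3) are Lipschitz in $(\theta,h)$, with constants polynomial in $n$. A union bound over a net of polynomial size, followed by an increase of $C_2$, completes the proof. ∎

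### 3.2 Consistency of the MLE

**Theorem 2.** *Assume (A1)–(A3) and $\nu>2$.*

*(i) The MLE exists w.p.a.1, and $\hat\theta_n\xrightarrow{P}\theta^*$, $\hat h_n\xrightarrow{P}0$.*

*(ii) Let $\|s-\sigma\|_{L^2(f)}\le\gamma/2$. There is a ball about $\theta^*$ such that w.p.a.1, for every $\theta$ in it, every maximizer $h$ of $\Lambda(Z(\theta),\cdot)$ lies in $(n^{-2},h_1)$ and satisfies*
$$\sum_j\{\psi_j-\sigma(Z_j(\theta))\}^2\le C_2n\gamma^2.\tag{4}$$

**Proof:** We first exclude extreme bandwidths. For fixed $\theta$, count the residuals that have a neighbour within $2n^{-2}$. This count has bounded mean, and it changes by at most 6 when one observation is changed. Apply McDiarmid's inequality on a net of mesh $n^{-3}$. It follows that w.p.a.1, for all $\theta$, at most $n/10$ residuals have a neighbour within $n^{-2}$. If $h\le n^{-2}$, all the others have $r_i\ge1/2$, so $T>0$.

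Given $\eta>0$, a fixed bounded interval contains a fraction $1-\eta$ of the residuals for all $\theta$, w.p.a.1. For large $h$ these residuals have $r_i\le-1+C\eta$. So there is a constant $H$ such that $T<0$ for all $h\ge H$ and all $\theta$. Hence the maximizers exist and have $h\in(n^{-2},H)$.

Theorem 1 with $\sigma=0$ and $\gamma^2=I$ gives $T\ge-Cnh^2$ for small $h$. Thus, for small fixed $h_0$, w.p.a.1,
$$\ell_n(\theta)\le\max_{h_0\le h\le H}\Lambda(Z(\theta),h)+Cnh_0^2\qquad(\theta\in\Theta).\tag{5}$$

Now define
$$D(\theta,h)=E\,\mathrm{KL}\big(f(\cdot+d_\theta(X))\,\big\|\,f_\theta*K_h\big).$$
We have $|f-f_h|\lesssim h\int(1+|u|)K(u)|f'(\cdot-hu)|\,du$. Since $\int u^2K<\infty$, the Cauchy–Schwarz inequality gives
$$0<D(\theta^*,h)\le\int\frac{(f-f_h)^2}{f_h}\lesssim h^2 .\tag{6}$$
Positivity holds because $f\ne f_h$, as characteristic functions show. By Pinsker's inequality, with $X'$ an independent copy of $X$,
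$$D(\theta,h)\ge\beta(\theta):=\tfrac18E\|f(\cdot+d_\theta(X))-f(\cdot+d_\theta(X'))\|_1^2 .$$
The function $\beta$ is continuous, and by (A3) it is positive for $\theta\ne\theta^*$.

On compact subsets of $\Theta\times(0,\infty)$, the $n$ summands of $\Lambda(Z(\theta),h)-\Lambda(\epsilon,1)$ are uniformly bounded and uniformly Lipschitz in $(\theta,h)$. This is because $\log K$ has bounded derivatives in location and in log-scale. For fixed $(\theta,h)$, the kernel estimates converge to positive limits, uniformly on bounded intervals. Hence $D$ is continuous, and uniformly on compact sets
$$n^{-1}\{\Lambda(Z(\theta),h)-\Lambda(\epsilon,1)\}\xrightarrow{P}D(\theta^*,1)-D(\theta,h).\tag{7}$$
Combine (5)–(7) with $\ell_n(\theta^*)\ge\Lambda(\epsilon,h_0)$, and let $h_0\to0$. This gives
$$\sup_\theta\big[n^{-1}\{\ell_n(\theta)-\ell_n(\theta^*)\}+\beta(\theta)\big]\le o_P(1),\tag{8}$$
so $\hat\theta_n$ is consistent.

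For any $h'\in(0,H)$, (6) provides $h_0<h'$ with $D(\theta^*,h_0)<\min_{[h',H]}D(\theta^*,\cdot)$. This inequality persists on a ball about $\theta^*$. By (7), on that ball all maximizing bandwidths are less than $h'$, w.p.a.1. This proves (i).

For (ii), take $h'=h_1$ and shrink the ball so that $\delta_\theta\le\gamma$, using (2). At a maximizer $T=0$, so (3) becomes (4). ∎

**Remark 2:** Since $C_c^\infty$ is dense in $L^2(f)$, it follows that $n^{-1}\sum_j\psi_j^2$, evaluated at the MLE, is a consistent estimate of $I$.

## 4 Asymptotic Normality and Wilks Property

### 4.1 Asymptotic normality of the MLE

Put $W_j(\theta)=g^{[1]}(\theta,X_j)-Eg^{[1]}(\theta,X)$, and let
$$\Delta_n=-n^{-1/2}\sum_jW_j(\theta^*)s(\epsilon_j),\qquad \mathcal J=I\,\Omega_g .$$
These are the efficient score and the efficient information of model (1); see Bickel *et al.* (1993).

**Theorem 3.** *Assume (A1)–(A3) and $\nu>2$. For every $\eta_n\to0$,*
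$$\sup_{|v|\le\eta_n\sqrt n}\frac{|\ell_n(\theta^*+v/\sqrt n)-\ell_n(\theta^*)-v'\Delta_n+\frac12v'\mathcal Jv|}{1+|v|^2}\xrightarrow{P}0 .\tag{9}$$
*Consequently $\sqrt n(\hat\theta_n-\theta^*)=\mathcal J^{-1}\Delta_n+o_P(1)\xrightarrow{D}N(0,\mathcal J^{-1})$, and $\hat\theta_n$ is efficient.*

**Proof:** Fix $\gamma>0$, and choose $\sigma$ and a ball of radius $\eta$ as in Theorem 2(ii). Let $\Lambda^*(z)=\max_{n^{-2}\le h\le h_1}\Lambda(z,h)$. Evaluate $\psi_j$ at the smallest maximizer, and put $\zeta_j=\psi_j-\sigma(z_j)$. Then $\zeta$ is a function of $z$ alone. On an event $\mathcal G$ of probability tending to one, $\ell_n(\theta)=\Lambda^*(Z(\theta))$ and $|\zeta|^2\le C_2n\gamma^2$ throughout the ball.

The map $\theta\mapsto\Lambda^*(Z(\theta))$ is Lipschitz. Where it is differentiable, its gradient is $-\sum_jg^{[1]}(\theta,X_j)\psi_j$. Translation invariance gives $\sum_j\psi_j=0$. With $\bar W_j=E[W_j(\theta)\mid Z_j(\theta)]$, the gradient is therefore
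$$-\sum_jW_j\,\sigma(Z_j(\theta))-\sum_j(W_j-\bar W_j)\zeta_j-\sum_j\bar W_j\zeta_j .\tag{10}$$
We bound these terms at a fixed $\theta=\theta^*+t$. Let $q=k+1$.

*First term.* Call the sum $U(\theta)$. By independence, Taylor's formula and $E\sigma'(\epsilon)=-E(\sigma s)(\epsilon)$,
$$EU(\theta)=nE(\sigma s)(\epsilon)\,\Omega_gt+O_\sigma(n|t|^2).$$
The difference $U(\theta)-U(\theta^*)$ is a sum of i.i.d. terms of size $O_\sigma(|t|)$. After decreasing $\eta$, this difference equals $n\mathcal Jt+O(\gamma n|t|)$ plus a variable with $L^q$ norm at most $\gamma\sqrt n$.

*Second term.* Replace $\zeta$ by $\zeta1\{|\zeta|^2\le C_2n\gamma^2\}$, which changes nothing on $\mathcal G$. Given $Z(\theta)$, this vector is fixed, and the $W_j-\bar W_j$ are independent, centred and bounded. By Hoeffding's inequality the term has $L^q$ norm $\lesssim\gamma\sqrt n$.

*Third term.* Since $EW_1=0$, the conditional mean at $Z_1(\theta)=z$ is
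$$E\big[W_1\{f(z+d_\theta(X_1))-f(z+d_\theta(X'))\}\big]/f_\theta(z).$$
By Cauchy–Schwarz,
$$E|\bar W_1|^2\lesssim E\int\Big\{\sqrt{f(z+d_\theta(X_1))}-\sqrt{f(z+d_\theta(X'))}\Big\}^2dz\lesssim|t|^2 .$$
The $\bar W_j$ are bounded and independent, so Chernoff's bound gives $P(\sum|\bar W_j|^2>Cn|t|^2+Cx)\le e^{-x}$. On $\mathcal G$ the term is thus at most $C\gamma n|t|$ plus a variable with $L^q$ norm $\lesssim\gamma\sqrt n$.

Let $R_n(v)$ be the expression inside the absolute value in (9), with $\Delta_n$ replaced by $\Delta_n^\sigma=-n^{-1/2}U(\theta^*)$. We have shown that on $\mathcal G$, for almost all $|v|\le\eta\sqrt n$,
$$|\nabla R_n(v)|\le\gamma\{C|v|+\xi(v)\},\qquad\text{where }\sup_v\|\xi(v)\|_q\lesssim1 .$$
Since $R_n(0)=0$ and $q>k$, Morrey's inequality bounds $\sup_{|v|\le\varrho}|R_n|$ by $C\varrho$ times the $L^q$ average of $|\nabla R_n|$ over that ball. So this supremum is $\lesssim\gamma(\varrho^2+\varrho\,\xi_\varrho)$, where $E\xi_\varrho\lesssim1$. Summing over dyadic radii gives
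$$E\Big[1_{\mathcal G}\sup_{|v|\le\eta\sqrt n}\frac{|R_n(v)|}{1+|v|^2}\Big]\lesssim\gamma .$$
Also $E|\Delta_n^\sigma-\Delta_n|^2\lesssim\gamma^2$. As $\gamma$ is arbitrary, (9) follows.

By consistency, (9) applies at $\hat v=\sqrt n(\hat\theta_n-\theta^*)$ for a suitable $\eta_n$. Comparison with $v=0$ gives $\hat v=O_P(1)$. Comparison with $v=\mathcal J^{-1}\Delta_n$ then gives $\hat v=\mathcal J^{-1}\Delta_n+o_P(1)$. ∎

### 4.2 Wilks property

Let $\Theta_0$ be the intersection of $\Theta$ with an affine subspace of dimension $k_0<k$. Define $\lambda_n=\sup_\Theta\ell_n-\sup_{\Theta_0}\ell_n$, so that the bandwidth is refitted under each hypothesis.

**Theorem 4.** *Assume (A1)–(A3) and $\nu>2$. If $\theta^*\in\Theta_0$, then $2\lambda_n\xrightarrow{D}\chi^2_{k-k_0}$.*

**Proof:** By (8) the restricted maximizer is consistent, and by (9) it is $\sqrt n$-consistent. Let $\Pi$ be the orthogonal projection on the span of $\mathcal J^{1/2}(\Theta_0-\theta^*)$. Maximizing the quadratic in (9) under both hypotheses gives
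$$2\lambda_n=|\mathcal J^{-1/2}\Delta_n|^2-|\Pi\mathcal J^{-1/2}\Delta_n|^2+o_P(1),$$
and $\mathcal J^{-1/2}\Delta_n$ is asymptotically standard normal. ∎

## 5 Other kernels and bandwidths

Neither the condition $\nu>2$ nor the estimation of $h$ can be dropped from Theorem 4.

**Theorem 5.** *Let $g(\theta,x)=\theta x$, $\Theta=[-1,1]$, $\Theta_0=\{0\}$, $\theta^*=0$, and $P(X=\pm1)=1/2$. In each of the following cases there is an $f$ satisfying (A1) for which $2\lambda_n$ does not converge in distribution to $\chi_1^2$.*

*(i) $0<\nu\le2$, and $h$ is estimated as above.*

*(ii) $\nu>0$, and $\ell_n(\theta)$ is replaced by $\Lambda(Z(\theta),h_n)$ for a given nonrandom sequence with $h_n\to0$ and $nh_n\to\infty$.*

**Proof:** Let $\omega(x)=630x^4(1-x)^4$ on $[0,1]$, and $\omega_b(x)=\omega(x/b-1)/b$. Call $p$ *admissible* if it is a finite mixture of $\omega$, with weight above $1/2$, and of densities $\omega_b$ with $b>1$, all with disjoint supports. Then $I(p)\le I(\omega)$. For admissible $p$ and small $\pi>0$, consider the error density
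$$\tilde p=(1-\pi)p+\pi\omega_b,\qquad b=R\pi nh_1 .$$
In this proof $h_1=C_0\pi^{1/\nu}$ in case (i), and $h_1=h_n$ in case (ii). The constants $R$ and $C_0$ are large and depend only on $\nu$. For large $n$, $\tilde p$ is admissible. We show that for some $c_0>0$ not depending on $p$, and all sufficiently small $\pi$,
$$\liminf_nP_{\tilde p}(2\lambda_n>1)\ge P(\chi_1^2>1)+c_0 .\tag{11}$$

This suffices. Iterate the construction with sizes $n_m\to\infty$ and masses $\pi_m$ such that $n_m\sum_{l>m}\pi_l\to0$. The limit density satisfies (A1). Its sample of size $n_m$ is within $o(1)$, in total variation, of the sample at stage $m$.

Call an error *far* if it comes from $\omega_b$, and *central* otherwise. The weights $w_{ij}$ and their column sums $c_j$ are those of Lemma 1. Unmarked constants below depend only on $\nu$.

*Step 1: the far points.* Let $h\le h_1$ be fixed in case (i), and $h=h_n$ in case (ii). We claim that at $\theta=0$, for large $n$,
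$$E\sum_{j\text{ far}}\psi_j^2\ge c\,\pi n/h_1^2 .\tag{12}$$
The far points have intensity $\omega(x/b-1)/(Rh_1)$. Call a far point $j$ *good* if exactly one other point $l$ lies within $Rh_1$ of it, their distance is in $[h,2h]$, and $w_{jl}\ge1/2$. Given the first two requirements, the remaining points contribute $O(R^{-1-\nu})+o(1)$ to $\sum_{i\neq j}K((\epsilon_j-\epsilon_i)/h)$ in expectation. So the expected number of good points is $\gtrsim\pi nh/(Rh_1)$.

We have $h\psi_j=\sum_{i\ne j}(w_{ji}+w_{ij})(K'/K)((\epsilon_j-\epsilon_i)/h)$ and $|K'/K|(u)\lesssim1/|u|$. A good point therefore satisfies
$$|\psi_j|\ge c/h-C(1+c_j)/(Rh_1).$$
If there are at least two central points, their rows contribute $O_p(b^{-1-\nu})$ to each far column; here and below a subscript $p$ indicates a constant depending on $p$. By Lemma 1, $E\sum_{j\text{ far}}c_j^2\lesssim\pi n$. The left side of (12) is thus at least $c\pi n/(Rh_1^2)-C\pi n/(Rh_1)^2$. Taking $R$ large proves the claim.

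*Step 2: fluctuations.* Write $\Lambda',\Lambda''$ for the derivatives of $\Lambda(Z(\theta),h)$ in $\theta$. At $\theta=0$, put $A=n^{-1}\sum\psi_j^2$ and $M=-\Lambda''/n$. By Lemma 1, deleting observation $j$ changes $T$, $h\Lambda'$ and $h^2\Lambda''$ by $O(1+c_j)$, and changes $nh^2A$ by $O(\log^2n)$. The Efron–Stein inequality gives
$$\mathrm{Var}\,\Lambda'\lesssim n/h^2,\qquad \mathrm{Var}\,\Lambda''\lesssim n/h^4,\qquad \mathrm{Var}\,A\lesssim\log^4n/(nh^4).$$
Let $\tilde s=\tilde p'/\tilde p$. Integration by parts gives $E\Lambda''=E[\Lambda'\sum_jX_j\tilde s(\epsilon_j)]$. Hence $E|\Lambda''|\lesssim n/h+\sqrt n/h^2$ for all $\theta$, and $EM=E[\psi_1\tilde s(\epsilon_1)]$.

Finally, $\Lambda'(0)=-\sum X_j\psi_j$ and $\max_j|h\psi_j|\lesssim\log n$. So, given $\epsilon$, the ratio $\Lambda'(0)/\sqrt{nA}$ is asymptotically $N(0,1)$ whenever $h^2A$ stays away from zero.

*Step 3: case (ii).* For fixed $a>0$ let $t=ah_n/\sqrt n$. Then
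$$\lambda_n\ge t|\Lambda'(0)|-t\int_{-t}^t|\Lambda''| .$$
The last term is $o_P(1)$. By (12) and Step 2, the first is at least $ca\sqrt\pi$ times the absolute value of an asymptotically standard normal variable. As $a$ is arbitrary, $\lambda_n\xrightarrow{P}\infty$, and (11) holds.

*Step 4: the bandwidth in case (i).* Let $\bar h$ maximize $\Lambda(\epsilon,\cdot)$. We show that $h_2\le\bar h\le h_1$ w.p.a.1, for some fixed $h_2>0$.

Uniformly for $h$ in compact subsets of $(0,\infty)$, the law of large numbers for the central rows gives
$$T/n\le(1-\pi)\rho_p(h)+\pi\nu+o_P(1),\qquad \rho_p(h)=-h\,\partial_h\mathrm{KL}(p\|p_h).\tag{13}$$
Let $\mathcal S$ be the support of $p$. Since $\int\partial_hp_h=0$,
$$\rho_p(h)=\int_{\mathcal S}\frac{(p-p_h)\,h\partial_hp_h}{p_h}-\int_{\mathcal S^c}h\partial_hp_h .$$
As $p\in C^2$ and $K,L$ are even, both $p-p_h$ and $h\partial_hp_h$ are $O_p(h^\nu\log(1/h))$. On $\mathcal S$ we have $p_h\gtrsim_pp+h^\nu$, and $\int_{\mathcal S}(p+h^\nu)^{-1}\lesssim_ph^{-3\nu/4}$. So the first integral is $o(h^\nu)$. By dominated convergence, the second is asymptotic to
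$$h^\nu\,\frac{\nu}{\int K}\int_{\mathcal S^c}\int p(y)|x-y|^{-1-\nu}\,dy\,dx .$$
This is at least $ch^\nu$, because $p\ge\omega/2$ and $p=0$ on $(-1,0)$. Thus $\rho_p(h)\le-ch^\nu$ for $h\le h^*$, where $h^*$ depends on $p$.

For large $C_0$, (13) now gives $T<0$ on $[h_1,h^*]$. As in the proof of Theorem 2, $T<0$ beyond some $H$ depending only on $p$. Moreover $\mathrm{KL}(p\|p_{h_1})\to0$ as $\pi\to0$, since $p\lesssim_pp_{h_1}$. Integrating (13) therefore shows that $\Lambda(\epsilon,h)<\Lambda(\epsilon,h_1)$ on $[h^*,H]$ for small $\pi$. Hence $\bar h\le h_1$.

With probability $\gtrsim\pi$, the first point is far and has no neighbour within $Rh_1$. In that event $r_1\ge\nu/2$ at every bandwidth up to $h_1$. Lemma 3 then gives $ET/n\ge c\pi-Ch^\nu\log(1/h)$ for $h\le h_1/2$. This is $\gtrsim\pi$ for all $h$ below some fixed $h_2$. McDiarmid's inequality and a net in $\log h$ give $T>0$ on $[n^{-3},h_2]$. For $h<n^{-3}$, all $r_i$ are positive, since w.p.a.1 no two points are within $Rn^{-3}$. Hence $\bar h\ge h_2$.

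*Step 5: case (i).* Fix $h\in[h_2,h_1]$. The far points contribute $o(1)$ to $EM=E[\psi_1\tilde s(\epsilon_1)]$, because $I(\omega_b)\to0$. At a central point, $\psi_1$ converges in $L^2$ to the derivative of $\log p_h+K_h*(p/p_h)$ at $\epsilon_1$. Indeed, the far rows contribute only $O(c_1/b)$. Therefore
$$EM\to-(1-\pi)\int p''\{\log p_h+K_h*(p/p_h)\}.$$
As $h\to0$, minus the integral tends to $-\int p''(\log p+1)=I(p)$, by dominated convergence.

So for small $\pi$ and large $n$, $EM$ is as close to $I(p)$ as we wish. By Cauchy–Schwarz, the central points contribute at least $(EM)^2/I(p)-o(1)$ to $EA$. By (12), the far points add at least $c\pi^{1-2/\nu}\ge c$, since $\nu\le2$. As $I(p)\le I(\omega)$, we get $EA/EM\ge1+2c_1$ for a constant $c_1>0$ depending only on $\nu$.

On $[h_2,h_1]$, $A$ and $M$ are Lipschitz in $h$ uniformly in $n$, by Lemma 1, and the third derivative of $\Lambda$ in $\theta$ is $O(n)$. Step 2 thus gives $A/M\ge1+c_1$ at $h=\bar h$, w.p.a.1. Taylor's formula at this bandwidth, which depends only on $\epsilon$, yields
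$$2\lambda_n\ge\frac{\Lambda'(0)^2}{nM}+o_P(1)\ge(1+c_1)\frac{\Lambda'(0)^2}{nA}+o_P(1).$$
This proves (11). ∎

## 6 Discussion

Within the Student family, the Wilks property of the joint maximizer holds in all models satisfying (A1)–(A3) if and only if $\nu>2$. The polynomial tails bound the influence of each residual on the bandwidth. The finite variance stops the likelihood from undersmoothing the score.

Several matters remain open. Theorem 5 concerns the likelihood ratio and does not describe $\hat\theta_n$ in those cases. Lemma 3 is special to Student kernels, so other kernels with similar tails need a further argument. We have not treated infinite Fisher information, the computation of the global maximum, or finite-sample behaviour.

## References

Bickel, P.J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–671.

Bickel, P.J., Klaassen, C.A.J., Ritov, Y. & Wellner, J.A. (1993). *Efficient and adaptive estimation for semiparametric models.* Johns Hopkins University Press, Baltimore.

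Burkholder, D.L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1**, 19–42.

Caffarelli, L. & Silvestre, L. (2007). An extension problem related to the fractional Laplacian. *Comm. Partial Differential Equations* **32**, 1245–1260.

Chen, X., Ma, X. & Zhou, W. (2017). Distribution regression. arXiv:1712.08781.

Delecroix, M., Hristache, M. & Patilea, V. (2006). On semiparametric M-estimation in single-index regression. *J. Statist. Plann. Inference* **136**, 730–769.

Efron, B. & Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–596.

Faraway, J.J. (1992). Smoothing in adaptive estimation. *Ann. Statist.* **20**, 414–427.

Hall, P. (1987). On Kullback–Leibler loss and density estimation. *Ann. Statist.* **15**, 1491–1519.

Härdle, W., Hall, P. & Ichimura, H. (1993). Optimal smoothing in single-index models. *Ann. Statist.* **21**, 157–178.

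Jin, K. (1992). Empirical smoothing parameter selection in adaptive estimation. *Ann. Statist.* **20**, 1844–1874.

Laha, N. (2021). Adaptive estimation in symmetric location model under log-concavity constraint. *Electron. J. Stat.* **15**, 2939–3014.

Liu, Z. & Mu, B. (2026). Asymptotically efficient finite impulse response system identification without noise knowledge. arXiv:2611.34039.

Park, B.U. (1993). A cross-validatory choice of smoothing parameter in adaptive location estimation. *J. Amer. Statist. Assoc.* **88**, 848–854.

Schick, A. (1993). On efficient estimation in regression models. *Ann. Statist.* **21**, 1486–1521.

Schuster, E.F. & Gregory, G.G. (1981). On the nonconsistency of maximum likelihood nonparametric density estimators. In *Computer science and statistics: Proc. 13th Symposium on the Interface*, 295–298. Springer, New York.

Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267–284.

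Xu, J., Jia, Y., Chen, Y. & Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

Yao, W. & Zhao, Z. (2013). Kernel density-based linear regression estimate. *Comm. Statist. Theory Methods* **42**, 4499–4512.

Yuan, A. & De Gooijer, J.G. (2006). Semiparametric regression with kernel error model. Tinbergen Institute Discussion Paper TI 2006-058/4.

Zhang, X., King, M.L. & Shang, H.L. (2014). A sampling algorithm for bandwidth estimation in a nonparametric regression model with a flexible error density. *Comput. Statist. Data Anal.* **78**, 218–234.

## Appendix

Put $u_i=z_i/h$ and $u_{ij}=u_i-u_j$. For a function $J$, write $J_{ij}=J(u_{ij})$ and $S_J(x)=\sum_jJ(x-u_j)$. Let $S=S_K$ and $S_i=S(u_i)\ge1$. Define $w_{ij}=K_{ij}/(S_i-1)$ for $j\ne i$, $w_{ii}=0$, and $c_j=\sum_iw_{ij}$. Then
$$r_i=\sum_{j\ne i}\frac{L_{ij}}{S_i-1},\qquad a_i:=\sum_{j\ne i}\frac{K'_{ij}}{S_i-1},\qquad h\psi_j=a_j-\sum_{i\ne j}\frac{K'_{ij}}{S_i-1}.$$
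We use the elementary bounds
$$(1+|u|)|K'|+|K''|+|L|+|L'|\lesssim K,\qquad K(x+y)\gtrsim K(x)K(y).$$

**Lemma 1.** *Let $\nu>0$. The matrix $w$ has operator norm $\lesssim1$ on $\ell^2$. Also $\sum_jc_j^2\lesssim n$ and $c_j\lesssim\log n$. Deleting $z_j$ changes the entries of $w$ by at most $1+2c_j$ in total.*

**Proof:** Number the points in increasing order. Row $i$ is a probability vector whose entries decrease away from $i$ on each side. It is therefore a mixture of uniform distributions on blocks $\{i+1,\dots,i+l\}$ and $\{i-l,\dots,i-1\}$. The discrete Hardy–Littlewood maximal inequality gives the operator bound, and hence the bound on $\sum c_j^2$. Monotonicity also gives $w_{ij}\le1/|i-j|$. Deleting $z_j$ removes row $j$ and changes row $i$ by $2w_{ij}$ in $\ell^1$. ∎

Fix $\sigma\in C_c^\infty$, and put $\tau(x)=h\sigma(hx)$ and $\tau_j=\tau(u_j)$. In Lemmas 2, 4 and 5 we assume that $\nu>2$, that $n$ is large, and that $h$ is below a threshold depending on $\sigma$. There $o(1)$ denotes a term tending to zero as $h\to0$ for fixed $\sigma$, uniformly in $n$, $\theta$ and the points. Define
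$$N=\sum_i\frac1{S_i},\qquad Q(J,\tau)=\int\Big(\frac{S_J}S-\tau\Big)^2S\,dx,\qquad Q(J)=Q(J,0),$$
$$\mathcal E=N+Q(K')+Q(K'')+Q(L)+Q(L'),\qquad \mathcal E_\sigma=N+Q(K',\tau)+Q(K'').$$
For a statistic $F$, let $F^{(j)}$ be its value without $z_j$, and put $\Gamma(F)=\sum_j(F-F^{(j)})^2$.

**Lemma 2.** *For every $z\in\mathbb R^n$:*

*(i) $h^2\sum_j\{\psi_j-\sigma(z_j)\}^2\lesssim\mathcal E_\sigma+o(1)(nh^2+\mathcal E)$;*

*(ii) $\Gamma(T)+\Gamma(\mathcal E)+\Gamma(\mathcal E_\sigma)\lesssim\mathcal E+\mathcal E_\sigma$.*

**Proof:** We begin with four facts.

(a) The measure with mass $1/S_i$ at $u_i$ gives mass $\lesssim1$ to each unit interval. Let $\kappa(u)=(1+u^2)K(u)$, which is integrable because $\nu>2$. Then for all $x$ and all $U\ge1$,
$$\sum_i\frac{\kappa(u_i-x)}{S_i}\lesssim1,\qquad\sum_{|u_i-x|>U}\frac{K(u_i-x)}{S_i}\lesssim U^{-\nu}.$$

(b) If $|J|\lesssim K$, then
$$\sum_{j\ne i}\frac{J_{ij}}{S_i-1}=\frac{S_J(u_i)}{S_i}+O\Big(\frac1{S_i}\Big),\qquad\sum_{i\ne j}\frac{J_{ij}}{S_i-1}=\sum_i\frac{J_{ij}}{S_i}+O\Big(\frac1{S_j}+\sum_i\frac{w_{ij}}{S_i}\Big).$$
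By Lemma 1, both error vectors have squared norm $\lesssim N$.

(c) Put $\phi=S'/S$ and $\alpha=S_L/S$, which are bounded. Sobolev's inequality on $[u_j,u_j+1]$ gives $\sum_jy(u_j)^2\lesssim\int(y^2+y'^2)S$ for smooth $y$. We have $\phi'=S_{K''}/S-\phi^2$, $\alpha'=S_{L'}/S-\alpha\phi$ and $\phi^4\lesssim(\phi-\tau)^2+\tau^4$. Hence
$$\sum_j\alpha(u_j)^2\lesssim\mathcal E,\qquad\sum_j\{\phi(u_j)-\tau_j\}^2\lesssim\mathcal E_\sigma+o(nh^2).$$

(d) Let $|t|U\le1$, where $U=\infty$ is allowed if $t=0$. Put
$$D_j=\sum_{|u_{ij}|\le U}K_{ij}\Big|\frac1{S_i}-\frac{e^{-tu_{ij}}}{S_j}\Big| .$$
On $|x-u_j|\le U$, the function $\tilde S(x)=S(x)e^{-t(x-u_j)}$ is comparable to $S$. Its square root has derivative $(\phi-t)\tilde S^{1/2}/2$. Factor $1/\tilde S(u_i)-1/\tilde S(u_j)$ as a difference of squares, and apply Cauchy–Schwarz. As $\sum_iK_{ij}(1/S_i+1/S_j)\lesssim1$, this gives
$$D_j^2\lesssim\sum_{|u_{ij}|\le U}\frac{K_{ij}\{\tilde S(u_i)^{1/2}-\tilde S(u_j)^{1/2}\}^2}{S_iS_j}\lesssim\frac1{S_j}\int_{|x-u_j|\le U}\kappa(x-u_j)(\phi-t)^2S\,dx .$$
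In the last step we used Cauchy–Schwarz on the interval between $u_j$ and $u_i$, and then the bound $\sum_{|u_{ij}|\ge y}|u_{ij}|K_{ij}/S_i\lesssim\kappa(y)$, which follows from (a).

To prove (i), take $U=h^{-1/2}$ and $t=\tau_j$ in (d). On the window, $\tau-\tau_j=O_\sigma(h^{3/2})$. So (a) gives $\sum D_j^2\lesssim Q(K',\tau)+o(nh^2)$.

In $\sum_iK'_{ij}/S_i$, the terms with $|u_{ij}|>U$ contribute $O(U^{-\nu-1})=o(h)$. In the other terms, replace $1/S_i$ by $(1-\tau_ju_{ij})/S_j$. The error is $O(D_j+\tau_j^2U)=O(D_j)+o(h)$.

Next extend the new sum to all $i$. This costs $O(U^{-1}G_j)$, where $G_j=\sum_{|u_{ij}|>U}K_{ij}/S_j\le1$. By (a), $\sum_jG_j\lesssim nU^{-\nu}$, so the squared norm of this error is $\lesssim nh^{1+\nu/2}=o(nh^2)$. Since $uK'=-L-K$, the extended sum equals $-\phi(u_j)+\tau_j\{1+\alpha(u_j)\}$. With (b),
$$h\psi_j-\tau_j=2\{\phi(u_j)-\tau_j\}-\tau_j\alpha(u_j)+e_j,\qquad\sum_je_j^2\lesssim\mathcal E_\sigma+o(nh^2).$$
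Now (i) follows from (c).

For (ii), note that $r_i-r_i^{(j)}=w_{ij}(L_{ij}/K_{ij}-r_i^{(j)})$ and $w_{ij}\le2/S_i$. Hence
$$T-T^{(j)}=r_j+\sum_{i\ne j}\frac{L_{ij}}{S_i-1}+O\Big(\sum_iw_{ij}(|r_i|+1/S_i)\Big).$$
By (b) and (c), $\sum r_i^2\lesssim\mathcal E$. By (d) with $t=0$ and $U=\infty$, we have $\sum_iL_{ij}/S_i=\alpha(u_j)+O(D_j)$ and $\sum D_j^2\lesssim Q(K')$. Together with (b) and Lemma 1, this gives $\Gamma(T)\lesssim\mathcal E$.

Next, $|N-N^{(j)}|\le1/S_j+\sum_iw_{ij}/S_i$, so $\Gamma(N)\lesssim N$.

Finally let $y=S_J/S-\tau$, with $|J|\lesssim K$. Then $|y-y^{(j)}|\lesssim K(x-u_j)/S(x)\lesssim1/S_j$, because $S(x)\gtrsim K(x-u_j)S_j$. As $y$ and $y^{(j)}$ are bounded,
$$|Q-Q^{(j)}|\lesssim\int K(x-u_j)|y|\,dx+1/S_j .$$
Squaring and summing gives $\Gamma(Q(J,\tau))\lesssim Q(J,\tau)+N$. The same holds with $\tau=0$. ∎

The next lemma rests on the differential equation that the Student kernel satisfies as the Poisson kernel of Caffarelli & Silvestre (2007).

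**Lemma 3.** *Let $\nu>0$, and let the $z_i$ be i.i.d. with a density $p$ of finite Fisher information and score $s_p$. Put $\Phi(h)=E[a_1^2+r_1^2-h\,s_p(z_1)a_1]$. Then*
$$ET/n=h^\nu\int_h^\infty t^{-\nu-1}\Phi(t)\,dt .$$
*Moreover $\Phi(h)\ge Er_1^2-h^2I(p)/4$ and $|\Phi|\lesssim1$.*

**Proof:** Direct calculation gives $K''-(uL)'=\nu L$. Equivalently,
$$\{h^2\partial_x^2+(h\partial_h)^2-\nu h\partial_h\}K_h(x)=0 .$$
Let $G(x,h)=\log\sum_{j\ge2}K_h(x-z_j)$. At $x=z_1$ we have $a_1=hG_x$ and $r_1=hG_h$, so the equation becomes
$$h^2G_{xx}+a_1^2+h\partial_hr_1+r_1^2=\nu r_1 .$$
Integration by parts in $z_1$ gives $E\,h^2G_{xx}=-hE[s_p(z_1)a_1]$. Thus $\rho(h)=Er_1$ solves $h\rho'-\nu\rho=-\Phi$. As $\rho$ is bounded, it is the stated integral. The two bounds follow from completing the square and from the boundedness of $h^2G_{xx}$. ∎

From now on the $z_i$ are i.i.d. with density $p=f_\theta$. Define
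$$m(x)=ES(x),\qquad V=nE\frac1{1+m(u_1)} .$$
Since $m\lesssim nh$, we have $V+nh^2\gtrsim n^{1/3}$. Changing $h$ by a factor of at most 2 changes $V$ by a bounded factor.

**Lemma 4.** *(i) $E\mathcal E\lesssim V+nh^2$, and $E\mathcal E_\sigma\lesssim V+nh^2(\delta_\theta^2+o(1))$.*

*(ii) $ET\ge cV-Cnh^2(\delta_\theta^2+o(1))$.*

**Proof:** (i) Given $z_1$, the sum $S_1-1$ has mean $\mu=(1-1/n)m(u_1)$ and variance at most $\mu$. Chebyshev's inequality gives $EN\lesssim V$.

For $|J|\lesssim K$ let $y_J=ES_J/m$. We claim that
$$E\int(S_J/S-y_J)^2S\,dx\lesssim V .\tag{14}$$
Fix $x$, and put $\Xi=S_J-y_JS$ and $\Upsilon(t)=\min(t^2/m,|t|)$. We have $|\Xi|\lesssim S$. Treating the cases $S\ge m/2$ and $S<m/2$ separately gives $\Xi^2/S\lesssim\Upsilon(\Xi)+\Upsilon(S-m)$.

Both arguments of $\Upsilon$ are centred sums. Split each as $t_0+t_1$, where $t_0$ is the centred contribution of the points with $m(u_j)<1$. Then $\Upsilon(t_0+t_1)\le2|t_0|+4t_1^2/m$. Using $m(x)\gtrsim K(x-u)m(u)$, we obtain
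$$E\frac{\Xi^2}S\lesssim nE\big[K(x-u_1);\,m(u_1)<1\big]+nE\Big[\frac{K(x-u_1)^2}{m(x)};\,m(u_1)\ge1\Big]\lesssim nE\frac{K(x-u_1)}{1+m(u_1)} .$$
Integration over $x$ proves (14). Hence $EQ(J,\tau)\lesssim V+\int(y_J-\tau)^2m$.

Let $\xi$ be independent of $z_1$, with density proportional to $K$, and put $y=z_1+h\xi$. Then $y/h$ has density $m/(n\int K)$. For $J=K',K'',L,L'$ we have $J=F'$ with $F=K,K',-uK,L$ respectively. Integration by parts gives
$$y_J(y/h)=h\,E\big[(F/K)(\xi)\,s_\theta(z_1)\mid y\big].$$
Since $|F/K|\lesssim1+|u|$ and $E\xi^2<\infty$, it follows that $\int y_J^2m\lesssim nh^2$. Furthermore, at $y/h$,
$$y_{K'}-\tau=hE[s_\theta(z_1)-\sigma(y)\mid y],$$
$$y_{K''}=hE\big[(K'/K)(\xi)\{s_\theta(z_1)-\sigma(y)\}\mid y\big]+h\sigma(y)\,y_{K'} .$$
Both have second moment $\lesssim h^2(\delta_\theta^2+o(1))$. This proves (i).

(ii) Write $a=a_1$, $r=r_1$, $\tau=\tau_1$, $\varsigma=hs_\theta(z_1)$ and $d^2=E[(a-\tau)^2+r^2]$. Then
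$$\Phi(h)=d^2+E[(a-\tau)(\tau-\varsigma)]+E[\tau(a-\varsigma)]\ge\tfrac12d^2-\tfrac12h^2\delta_\theta^2+E[\tau(a-\varsigma)].\tag{15}$$

We first show that $d^2\gtrsim V/n$. Condition on $z_1$. If $\mu<1$, then with probability $\gtrsim1$ no other $u_j$ lies within distance 1 of $u_1$, and in that event $r\ge1/2$.

Suppose $\mu\ge1$. Write $(a-\tau,r)=\Psi/(S_1-1)$, where $\Psi=\sum_{j\ge2}(K'_{1j}-\tau K_{1j},L_{1j})$. The functions $K'$ and $L$ have no common zero, and $L/K\to\nu$ at infinity. So for small $h$ each summand has norm $\asymp K_{1j}$.

If the range $|u_{1j}|\le1$ contributes at least $\mu/10$ to $\mu$, then $E|\Psi|^2\gtrsim\mu$. Otherwise the second coordinate of $E\Psi$ is at least $9\mu/20-\mu/10$, and the same bound holds. Also
$$E|\Psi|^4\lesssim(E|\Psi|^2)^2+\mu\lesssim(E|\Psi|^2)^2 .$$
By the Paley–Zygmund and Markov inequalities, with probability $\gtrsim1$ we have both $|\Psi|^2\gtrsim\mu$ and $S_1-1\lesssim\mu$. In all cases the conditional mean of $(a-\tau)^2+r^2$ is $\gtrsim1/(1+\mu)$. Hence $d^2\gtrsim V/n$.

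For the last term of (15), let $y_0=y_{K'}(u_1)=h(p_h'/p_h)(z_1)$. Then $a-y_0=\Xi/(S_1-1)$, where $\Xi$ is now conditionally centred with variance $\lesssim\mu$, and
$$a-y_0=\frac\Xi\mu+(a-y_0)\frac{\mu-(S_1-1)}\mu .$$
On $\{S_1-1\ge\mu/2\}$ apply Cauchy–Schwarz to the last term. The complement has probability $\lesssim1/\mu$, and there the term is bounded. So $|E[a-y_0\mid z_1]|\lesssim1/(1+\mu)$, and $E[\tau(a-y_0)]=o(1)V/n$.

Finally,
$$E[\tau(y_0-\varsigma)]=h^2\int\sigma\,(p_h'-p')+h^2\int\sigma\,\frac{p_h'}{p_h}(p-p_h)=o(h^2).$$
Here we used $\|p_h'-p'\|_1\le\|f_h'-f'\|_1\to0$, $|p_h'/p_h|\lesssim1/h$ and $\|p-p_h\|_1\le\|f-f_h\|_1=o(h)$. The last estimate holds because $f'\in L^1$ and $K$ is even with a finite first moment.

Thus $\Phi(h)\ge cV/n-h^2(\delta_\theta^2/2+o(1))$ for small $h$, while $\Phi(h)\ge-h^2I/4$ for all $h$. Insert these bounds in Lemma 3, keeping the positive term only for $t\in[h,2h]$. Since $h^\nu\int_h^\infty t^{1-\nu}dt=h^2/(\nu-2)$, part (ii) follows. ∎

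**Lemma 5.** *For $F=T,\mathcal E,\mathcal E_\sigma$ and every $A>0$, uniformly in $\theta$ and small $h$,*
$$P\big(|F-EF|>n^{-1/10}(V+nh^2)\big)=O_\sigma(n^{-A}).$$

**Proof:** We use a moment version of the inequality of Efron & Stein (1981). Let $\mathcal F_j$ be generated by $z_1,\dots,z_j$, and let $M_j$ be the martingale differences of $F$. They are also the $j$th martingale differences of $F-F^{(j)}$. By exchangeability of the indices $l\ge j$,
$$E[M_j^2\mid\mathcal F_{j-1}]\le E[(F-F^{(j)})^2\mid\mathcal F_{j-1}]\le\frac{E[\Gamma(F)\mid\mathcal F_{j-1}]}{n-j+1}.$$
For $q\ge2$ we also have $\sum_jE|M_j|^q\le2^qE\,\Gamma(F)^{q/2}$. The martingale Rosenthal inequality (Burkholder, 1973) states that
$$E\Big|\sum_j M_j\Big|^q\lesssim_qE\Big(\sum_j E[M_j^2\mid\mathcal F_{j-1}]\Big)^{q/2}+\sum_j E|M_j|^q .$$
With Lemma 2(ii), it gives
$$\|F-EF\|_q\lesssim_q\big(\log n\,\|\mathcal E+\mathcal E_\sigma\|_q\big)^{1/2}.$$
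Put $B=V+nh^2\gtrsim n^{1/3}$. Applying the last bound to $\mathcal E$ and $\mathcal E_\sigma$, and using Lemma 4(i), gives $\|\mathcal E+\mathcal E_\sigma\|_q\lesssim_{q,\sigma}B$. Hence $\|F-EF\|_q\lesssim_{q,\sigma}(B\log n)^{1/2}$. By Markov's inequality, the probability in question is $\lesssim_{q,\sigma}(n^{-2/15}\log n)^{q/2}$, and $q$ is arbitrary. ∎
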